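\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}

\title{Oracle Inequalities for Contrastive Representation Learning\\ and the Role of Negative Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
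\maketitle

\begin{abstract}
Contrastive learning is used as a substitute for supervised training, but the known guarantees compare the two only under realizability or structural assumptions. We prove an agnostic comparison for the standard logistic (InfoNCE) loss. Consider $C$ equally likely latent classes with arbitrary overlap, $k$ negative examples, and an arbitrary class $\Hc$ of classifiers. We minimize the contrastive loss over encoders assembled from $t$ members of $\Hc$ and auxiliary networks whose size does not depend on $\Hc$. For any fixed $\epsilon>0$ and all but $O\big((1+C/k)\log\min\{k+1,C\}\big)$ values of $t$, the minimizer supports a downstream classifier whose error is within $\epsilon$ of the best in $\Hc$. This count is optimal up to a constant for every $k$. Increasing $k$ from $1$ to $C$ therefore reduces the required overparameterization from order $C$ to order $\log C$. With $k=C$, a size-penalized empirical minimizer needs as many unlabeled tuples as supervised learning needs labels, up to logarithmic factors and an additive polynomial in $C$. The number of downstream labels is independent of $\Hc$. For $k\geq12C/\epsilon^2$, the guarantee holds for any class prior and for a linear classifier on softmax similarities to negative examples.
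\end{abstract}

\section{Introduction}

Contrastive representation learning (CRL) trains an encoder $f:\X\to\R^d$ to recognize a point $x^+$ that is similar to an anchor $x$ among $k$ unrelated points $x_1^-,\ldots,x_k^-$ \cite{oord,simclr,moco}. The usual objective is the logistic loss
\begin{equation}\label{eq:loss}
L_{un}(f)=\E\log\Big(1+\sum_{i=1}^k\exp\big(f(x)^\top f(x_i^-)-f(x)^\top f(x^+)\big)\Big).
\end{equation}
The encoder is then frozen, and a small classifier is fitted on top of it from few labels. In practice this often comes close to fully supervised training, and it tends to work better when $k$ is large.

Lei, Yang, Ying and Zhou \cite{lei} asked what a downstream task gains from this procedure and how the gain depends on $k$. They proved that the estimation error of \eqref{eq:loss} grows only logarithmically in $k$, improving the linear growth in Arora et al.\ \cite{arora}. Hence many negative examples are affordable. The result does not say why they are useful. Moreover, the downstream bounds of \cite{arora,lei} have the contrastive loss itself on the right-hand side. Arora et al.\ described a bound in terms of the best \emph{supervised} loss as the ideal result, and showed that it fails for the minimizer of the contrastive loss over a given class. This leaves the following question.

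\emph{Can minimizing the contrastive loss compete with supervised learning over an arbitrary, misspecified model? If a larger encoder is needed, how much larger must it be, and how does this depend on the number of negative examples?}

We show that it can, and we determine the required size up to a constant factor. The benefit of a large $k$ lies in how the loss allocates limited capacity. With few negative examples, a feature that is decisive for classification may change the loss by only $k/C$. Many less useful features are then learned before it.

\begin{table}[htbp]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & Downstream benchmark & Effect of $k$\\ \hline
Arora et al.'19 & contrastive loss & estimation error linear in $k$\\ \hline
Lei et al.'23 & contrastive loss & estimation error logarithmic in $k$\\ \hline
Ours & best supervised classifier & capacity $\Theta\big((1+\frac Ck)\log\min\{k+1,C\}\big)$\\ \hline
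\end{tabular}
\caption{Guarantees for the logistic loss with $C$ latent classes. Capacity is the number of copies of the supervised model inside the encoder, at a fixed excess error.}
\end{table}

We make three contributions.

\noindent 1. We prove that local optimality for the contrastive loss implies near-optimality for classification. Suppose that a classifier $h$ beats every small classifier built on $f$ by $\epsilon$. Then one can append features computed from $f$ and $h$ that lower $L_{un}$ by $\poly(\epsilon)\cdot k/(k+C)$. For $k\geq12C/\epsilon^2$ we prove a version with linear classifiers and arbitrary class priors.

\noindent 2. We deduce that contrastive minimizers compete with the best supervised classifier at all but $O\big((1+C/k)\log\min\{k+1,C\}\big)$ capacities. We construct a problem on which they fail at every capacity below a constant multiple of this number.

\noindent 3. We give an oracle inequality with leading constant one for penalized empirical minimization. We apply it to classes of finite Natarajan dimension and to networks of bounded size.

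Section \ref{sec:work} discusses earlier work and Section \ref{sec:problem} sets up the problem. Section \ref{sec:main} states the main results, Section \ref{sec:app} derives sample complexities, and Section \ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:work}

The closest works are \cite{arora,lei}, whose model and loss we use. Arora et al.\ recover a competitive guarantee when the features are sub-Gaussian within each class and the mean classifier has a large margin. The estimation bounds of \cite{lei} have been extended in \cite{hieu,hieuledent,whiteley}. The relation between the values of the contrastive and supervised losses, including its dependence on $k$, is studied in \cite{nozawa,ash,bao}. Awasthi et al.\ \cite{awasthi} study optimal representations when the classes do not overlap.

A second line of work bounds the downstream error by the excess contrastive loss over the best \emph{unrestricted} score or encoder \cite{tosh,haochen,oko,li}. This excess need not be small for a misspecified model. Guarantees that depend on the function class are given in \cite{saunshi,haochenma} for the spectral loss, under structural assumptions. Co-training with conditionally independent views reduces the need for labels in the realizable case \cite{blum}. Agnostic metalearning competes with the best representation by using many examples from each task \cite{aliakbarpour}. We use two examples from each sampled class and make no realizability assumption.

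Several of our tools come from work on supervised prediction. Lemma \ref{lem:reg} is the iteration behind the regularity lemma of \cite{ttv} and multicalibration \cite{hkrr}. Tests that depend on the predictor itself are used to obtain near-optimal decisions in \cite{zhao,omni,lossoi}. B\l asiok et al.\ \cite{blasiok} showed that minimizers of the squared loss are multicalibrated for all but a few network sizes, and our passage from local optimality to most sizes follows their argument. These results all concern losses that see the labels. The new steps here are the transfer from an unlabeled objective, and the sharp dependence on $k$ and $C$. Similarities to unlabeled landmarks were used as features by Tosh et al.\ \cite{tosh}. Our lower bound quantifies a form of the feature suppression observed in \cite{intriguing}.

\section{Problem Formulation}\label{sec:problem}

We work in the latent class model of \cite{arora}. There are $C\geq3$ classes with positive probabilities $\rho_1,\ldots,\rho_C$. Class $c\in[C]:=\{1,\ldots,C\}$ has an arbitrary distribution $\D_c$ on $\X$. A similar pair is obtained by drawing $c\sim\rho$ and then drawing $x,x^+$ independently from $\D_c$. The $k\geq1$ negative examples are independent draws from $P=\sum_c\rho_c\D_c$. We write $\hat L_{un}$ for the average of the loss in \eqref{eq:loss} over $n$ independent tuples. Let $\Delta$ be the probability simplex in $\R^C$, with vertices $e_1,\ldots,e_C$. Throughout,
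\[
\kappa=\frac{k}{k+C},\qquad \Lambda=\log\min\{k+1,C\},\qquad r=\big\lceil\sqrt{\log C}\,\big\rceil .
\]

\begin{definition}[Downstream error]
A task is a distribution $\pi$ on $[C]$. The error of $h:\X\to[C]$ on this task is
\[
\err_\pi(h)=\sum_c\pi_c\Pr_{x\sim\D_c}\{h(x)\neq c\}.
\]
We abbreviate $\err_\rho$ to $\err$.
\end{definition}

The benchmark is an arbitrary class $\Hc$ of classifiers $\X\to[C]$. For instance, $\Hc$ may consist of all linear classifiers on top of the linear or deep features studied in \cite{lei}. We make the usual measurability assumptions.

A \emph{network} is a straight-line program that starts from its real inputs and the constant $1$. Each gate applies one of $+$, $-$, $\times$, $\div$, $\max$, $\exp$ and $u\mapsto\I[u\geq0]$ to at most two earlier values. Division by zero returns zero. The \emph{size} is the number of gates. This covers ReLU and attention layers with rational weights. A \emph{probe} is a network with $C$ outputs, which predicts the first index of a largest output.

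\begin{definition}[Extension and saturation]
An \emph{$s$-extension} of $f:\X\to\R^d$ is an encoder
\[
x\mapsto\big(f(x),\ \psi(f(x),e_{h(x)})\big)\in\R^{d+C},
\]
where $h\in\Hc$ and $\psi$ is a network of size at most $s$ with $\|\psi(f(x),e_{h(x)})\|_2\leq r$ for all $x$. We call $f$ \emph{$(\gamma,s)$-saturated} if every $s$-extension $f'$ satisfies $L_{un}(f')>L_{un}(f)-\gamma$.
\end{definition}

Saturation involves no labels. A saturated encoder may be far from minimizing $L_{un}$ over all functions.

\section{Downstream Error Bounds}\label{sec:main}

\subsection{Any Number of Negative Examples}

Our first theorem shows that a saturated encoder is as good as every member of $\Hc$. The idea is to form two small predictors of the class posterior, one from $f$ alone and one from $f$ and $h$, and to append their difference $b$. The derivative of the loss weights the pairs by a kernel that need not be positive semidefinite, so informative features need not lower the loss. For this particular $b$, however, the rate of decrease is approximately a weighted average of the \emph{squares} $(b(x)^\top b(x'))^2$. Appendix \ref{app:any} contains the proof.

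\begin{theorem}[Saturation bound: any $k$]\label{thm:any}
There are absolute constants $A_0>0$ and $\nu\geq1$ with the following property. Let $\rho$ be uniform and $\epsilon\in(0,1)$. Let $f:\X\to\R^d$ satisfy $\|f(\cdot)\|_2\leq R$ with $R\geq1$, and let $s\geq(CkdR/\epsilon)^\nu$. If $f$ is $(A_0\kappa\epsilon^9,s)$-saturated, then there is a probe $g$ of size at most $s$ such that
\[
\err(g\circ f)\leq\inf_{h\in\Hc}\err(h)+\epsilon .
\]
\end{theorem}

\begin{remark}
Every encoder has $L_{un}(f)\geq\log((k+1)/C)$, and class overlap raises this floor. The bounds in \cite{arora,lei} contain this loss as an additive term, whereas Theorem \ref{thm:any} has no such term. The threshold $A_0\kappa\epsilon^9$ does not depend on $d$, $R$ or $\Hc$. For $k\geq C$ it is at least $A_0\epsilon^9/2$, however many classes there are.
\end{remark}

\subsection{Many Negative Examples and Linear Classifiers}

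When $k$ is large, the downstream classifier can be linear in features that are computed without labels. For a batch $Z=(z_1,\ldots,z_k)$ of negative examples, let $q(x;Z)\in\R^k$ be the softmax of $(f(x)^\top f(z_i))_{i\in[k]}$. Draw independent batches $Z_1,\ldots,Z_m\sim P^k$ and set
\[
\Phi_f(x)=\big(q(x;Z_1),\ldots,q(x;Z_m)\big)\in\R^{mk}.
\]
Let $\err^{lin}_\pi(\Phi_f)$ be the infimum of $\err_\pi$ over the classifiers $x\mapsto\arg\max_c(W\Phi_f(x))_c$ with $W\in\R^{C\times mk}$. The next theorem is proved in Appendix \ref{app:linear}. We take $\nu$ large enough for both theorems.

\begin{theorem}[Saturation bound: linear classifiers]\label{thm:linear}
Let $\rho$ be arbitrary, and let $\epsilon,f,s$ be as in Theorem \ref{thm:any}. Assume $k\geq12C/\epsilon^2$ and $m=\lceil18\epsilon^{-4}\log C\rceil$. If $f$ is $(\epsilon^4/1089,s)$-saturated, then every task $\pi$ satisfies
\[
\E_{Z_1,\ldots,Z_m}\big[\err^{lin}_\pi(\Phi_f)\big]\leq\inf_{h\in\Hc}\err_\pi(h)+\epsilon\Big(\sum_c\frac{\pi_c^2}{\rho_c}\Big)^{1/2}.
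\]
\end{theorem}

\begin{remark}
The last factor equals one for $\pi=\rho$. It equals $\sqrt{C/(K+1)}$ for a balanced $(K+1)$-way task under a uniform prior. The same encoder serves all tasks, while the benchmark $h$ may change with the task.
\end{remark}

\subsection{Capacity and the Number of Negative Examples}

We now turn to minimizers of the loss. Fix $\epsilon\in(0,1)$ and put $s_t=\lceil(Ck(t+1)/\epsilon)^{3\nu}\rceil$.

\begin{definition}[Admissible family]
A sequence of encoder classes $(\F_t)_{t\geq0}$ is \emph{admissible} if the following hold.
\begin{itemize}
\item $\F_0$ contains only the zero map $\X\to\R$.
\item Every $f\in\F_t$ has dimension at most $C(t+1)$ and satisfies $\|f(\cdot)\|_2^2\leq tr^2$.
\item $\F_{t+1}$ contains all $s_t$-extensions of members of $\F_t$.
\end{itemize}
The smallest admissible sequence is the \emph{stacked family}. Its members of capacity $t$ consist of $t$ classifiers from $\Hc$ and $t$ auxiliary networks.
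\end{definition}

By the choice of $s_t$, Theorems \ref{thm:any} and \ref{thm:linear} apply to $f\in\F_t$ with $s=s_t$. Call a capacity $t$ \emph{bad} if some minimizer $f$ of $L_{un}$ over $\F_t$ has $\err(g\circ f)>\inf_{h\in\Hc}\err(h)+\epsilon$ for every probe $g$ of size at most $s_t$. The following theorem, proved in Appendix \ref{app:capacity}, determines how many capacities can be bad.

\begin{theorem}[Sharp capacity bound]\label{thm:capacity}
Let $\rho$ be uniform and define
\[
N(k,C)=\Big(1+\frac Ck\Big)\log\min\{k+1,C\}.
\]
\begin{itemize}
\item[(a)] For all class distributions, every $\Hc$ and every admissible family, at most $N(k,C)/(A_0\epsilon^9)$ capacities are bad.
\item[(b)] There are absolute constants $A_1,C_0>0$ such that the following holds for every $k\geq1$ and every $C\geq C_0$ divisible by $32$. There are class distributions and a finite $\Hc$ with $\min_{h\in\Hc}\err(h)\leq1/4$ for which, in the stacked family and for all $t\leq A_1N(k,C)$, every minimizer $f$ of $L_{un}$ over $\F_t$ satisfies
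\[
\err(g\circ f)\geq21/32\quad\text{for every map }g.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Fix $\epsilon\leq2/5$. In the worst case, both the number of bad capacities and the first capacity that is not bad are $\Theta(N(k,C))$. This is $\Theta(C)$ for $k=1$ and $\Theta(\log C)$ for every $k\geq C$. Negative examples thus replace model capacity until there are about as many of them as classes. Beyond that point they do not change the order.
\end{remark}

\subsection{Empirical Minimization}

A penalty on $t$ selects a suitable capacity from the data. Given $\gamma>0$, let $\lambda=\gamma/3$ and $T=\lceil\Lambda/\lambda\rceil+1$, and define
\begin{equation}\label{eq:erm}
(\hat t,\hat f)\in\arg\min\big\{\hat L_{un}(f)+\lambda t:\ 0\leq t\leq T,\ f\in\F_t\big\}.
\end{equation}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $(\F_t)$ be admissible. On the event
\begin{equation}\label{eq:dev}
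\max_{t\leq T}\sup_{f\in\F_t}\big|L_{un}(f)-\hat L_{un}(f)\big|\leq\lambda/2,
\end{equation}
the encoder $\hat f$ is $(\gamma,s_{\hat t})$-saturated. In particular, if $\rho$ is uniform and $\gamma=A_0\kappa\epsilon^9$, then some probe $g$ of size at most $s_T$ satisfies
\[
\err(g\circ\hat f)\leq\inf_{h\in\Hc}\err(h)+\epsilon .
\]
If instead $k\geq12C/\epsilon^2$ and $\gamma=\epsilon^4/1089$, then the conclusion of Theorem \ref{thm:linear} holds for $\hat f$ and any $\rho$.
\end{theorem}

\begin{remark}
The deviation in \eqref{eq:dev} is what the Rademacher complexity bounds of \cite{lei} control, with a logarithmic dependence on $k$. Theorem \ref{thm:oracle} turns any such bound into a comparison with supervised learning. The proof in Appendix \ref{app:oracle} does not need global optimality. It also covers the greedy procedure that starts from zero and takes an extension whenever one lowers $\hat L_{un}$ by more than $\lambda$.
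\end{remark}

\section{Applications}\label{sec:app}

We now verify \eqref{eq:dev} in two settings. In both, $\rho$ is uniform and $\hat f$ is given by \eqref{eq:erm} with $\gamma=A_0\kappa\epsilon^9$. The probe $\hat g$ minimizes the empirical error on an independent labeled sample among probes of size at most $s_T$. The notation $\widetilde O$ hides logarithmic factors. Both corollaries are proved in Appendix \ref{app:oracle}.

\subsection{Classes of Finite Natarajan Dimension}

\begin{corollary}[Stacked classifiers]\label{cor:natarajan}
Let $\Hc$ have Natarajan dimension $d_\Hc$, let $(\F_t)$ be the stacked family, and let $\delta\in(0,1/2)$. Then
\[
n=\poly(1/\epsilon)\cdot\widetilde O\big((1+C/k)^5d_\Hc\big)+\poly(C,k,1/\epsilon)\log(1/\delta)
\]
unlabeled tuples and $\poly(C,k,1/\epsilon)\log(1/\delta)$ labeled examples suffice to ensure, with probability at least $1-\delta$,
\[
\err(\hat g\circ\hat f)\leq\inf_{h\in\Hc}\err(h)+2\epsilon .
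\]
\end{corollary}

\begin{remark}
Distribution-free supervised learning of $\Hc$ needs $\Omega(d_\Hc)$ labels at a small constant accuracy \cite[Chapter 29]{ssbd}. With $k=C$, Corollary \ref{cor:natarajan} uses $\widetilde O(d_\Hc)+\poly(C)$ tuples and $\poly(C)$ labels. For large models, one tuple therefore replaces one label up to logarithmic factors.
\end{remark}

\subsection{Networks with a Size Penalty}

The encoder does not need a stacked architecture. Let $\X\subseteq\R^{d_0}$ and $S\geq d_0$, and let $\Hc$ be the set of probes of size at most $S$ applied to the raw input. Converting $C$ scores to the one-hot vector of the predicted label takes at most $A_2C$ gates, for an absolute constant $A_2$. For $t\geq1$, let $\F_t$ consist of \emph{all} networks of size at most $\sum_{i<t}(S+A_2C+s_i)$ that satisfy the dimension and norm constraints of an admissible family.

\begin{corollary}[General networks]\label{cor:network}
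For this family, Corollary \ref{cor:natarajan} holds with $S$ in place of $d_\Hc$. If $k=C$ and $\epsilon$ is fixed, then $\hat f$ has size $O(S\log C)+\poly(C)$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We proved that minimizing the logistic contrastive loss competes with supervised learning over an arbitrary model, provided that the encoder is overparameterized. The required factor is $\Theta((1+C/k)\log\min\{k+1,C\})$ in the worst case. Together with the estimation bounds of \cite{lei}, this shows that negative examples have a logarithmic statistical cost for a fixed encoder class, and can reduce the capacity that is needed exponentially.

The results have limitations. They are statistical and do not provide an efficient optimizer. The constants and the powers of $1/\epsilon$ are large, and the auxiliary networks grow polynomially with $C$ and $k$. For small $k$ we assume a uniform prior. Our downstream classifiers are small networks on $f$ or linear in $\Phi_f$, and we do not claim the guarantee for classifiers linear in $f$ itself. It remains open whether gradient methods find saturated encoders.

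\appendix

\section{Proof of Theorem \ref{thm:any}}\label{app:any}

Write $x_0=x^+$ and $x_i=x_i^-$ for $i\in[k]$. Let $(q_0,\ldots,q_k)$ be the softmax of $(f(x)^\top f(x_i))_{i=0}^k$, so that $L_{un}(f)=-\E\log q_0$. The first lemma describes the effect of appending features.

\begin{lemma}\label{lem:append}
Let $u:\X\to\R^C$ satisfy $\|u(\cdot)\|_2^2\leq2$, and put $U_i=u(x)^\top u(x_i)$. Define
\[
G(u)=\E\sum_{i=1}^kq_i(U_0-U_i),\qquad V(u)=\E\sum_{i=1}^kq_i(U_0-U_i)^2 .
\]
Then $V(u)\leq16$, and for $0<\eta\leq1/4$,
\[
L_{un}\big((f,\sqrt\eta\,u)\big)\leq L_{un}(f)-\eta G(u)+\eta^2V(u).
\]
\end{lemma}
\begin{proof}
We have $|U_i-U_0|\leq4$. The difference of the two losses is $\E\log\sum_{i=0}^kq_i\exp(\eta(U_i-U_0))$. Now use $\log y\leq y-1$, and $\exp(z)\leq1+z+z^2$ for $|z|\leq1$.
\end{proof}

The second lemma is the standard iteration of \cite{ttv,hkrr}, in the form that we need.

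\begin{lemma}\label{lem:reg}
Let $p:\X\to\Delta$, let $z$ be a vector-valued function on $\X$, let $s'\geq1$, and let $1/\delta$ be a positive integer. There is a function $a:\X\to\Delta$, computed from $z(x)$ by a network of size $O(\delta^{-2}(s'+C^2+\log(1/\delta)))$, such that
\[
\big|\E_P[(p_c-a_c)\varphi]\big|\leq\delta
\]
for all $c\in[C]$ and all $\varphi:\X\to[-1,1]$ computed from $(z(x),a(x))$ by a network of size at most $s'$.
\end{lemma}
\begin{proof}
The Euclidean projection onto $\Delta$ is $\Pi(y)_c=\max\{y_c-\vartheta,0\}$. Here $\vartheta=\max_j(y_{(1)}+\cdots+y_{(j)}-1)/j$, with the coordinates sorted in decreasing order. It can be computed with $O(C^2)$ gates.

Start from $a\equiv e_1$. If $(c,\varphi)$ violates the conclusion, choose the sign of $\varphi$ so that $\E_P[(p_c-a_c)\varphi]>\delta$, and replace $a$ by $\Pi(a+\delta\varphi e_c)$. The map $\Pi$ is nonexpansive and fixes $p(x)$. Hence this step lowers $\E_P\|p-a\|_2^2$ by at least $2\delta^2-\delta^2$. The initial value is at most $2$, so there are at most $2/\delta^2$ steps. Each step adds $s'+O(C^2+\log(1/\delta))$ gates.
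\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $p_c=\rho_c\,d\D_c/dP$ be the class posterior. As $\rho$ is uniform, a similar pair has density
\[
K(x,x')=C\,p(x)^\top p(x')\leq C
\]
with respect to $P\otimes P$. Below, functions of one point are integrated against $P$, and functions of $(x,x')$ against $P\otimes P$. Set
\[
\theta=\frac{\epsilon^2}{32},\qquad \ell=1+\log\frac1\theta,\qquad \sigma=\frac{\epsilon^4}{512\,\ell},\qquad \frac1\delta=\Big\lceil\frac{144(C+k)}{\kappa\sigma}\Big\rceil .
\]

\emph{Step 1: the weights of a pair.} Define
\[
\omega(x,x')=\E[1-q_0\mid x,\,x_0=x'],\qquad W(x,x')=k\,\E[q_1\mid x,\,x_1=x'].
\]
Then $0\leq W\leq k$ and $\E W\leq1$. Let $v(x,x')=P\{x'':f(x)^\top f(x'')\geq f(x)^\top f(x')\}$. This is an upper-tail $p$-value, so $\Pr\{v\leq y\}\leq y$ for all $y\geq0$. Given $x$ and $x_0=x'$, some negative example scores at least as high as $x_0$ with probability $1-(1-v)^k\geq kv/(1+kv)$. In that case $q_0\leq1/2$. Therefore
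\begin{equation}\label{eq:omega}
\omega\geq\frac{kv}{2(1+kv)} .
\end{equation}
Let $\Q$ consist of the functions $\varphi$ and $1-\varphi$, where
\[
\varphi(x)=\frac{\exp(w_0^\top f(x)+\beta_0)}{\sum_{i=0}^k\exp(w_i^\top f(x)+\beta_i)},\qquad\|w_i\|_2\leq R,\quad|\beta_i|\leq R^2 .
\]
Each of the sections $\omega(x,\cdot)$, $\omega(\cdot,x')$ and $W(x,\cdot)/k$ is an average of members of $\Q$.

Round all parameters to a dyadic grid of mesh at most $\delta/(2\sqrt dR+2)$. Each exponent changes by at most $\delta/2$, so $\varphi$ changes by at most $\delta$. Thus every member of $\Q$ is uniformly within $\delta$ of a $[0,1]$-valued function $\tilde\varphi$ computed from $f$ by a network of size $\poly(k,d,R,1/\delta)$.

\emph{Step 2: two predictors.} Apply Lemma \ref{lem:reg} with $z=f$ to obtain $\bar a$. Let $g$ be the probe that computes $\bar a$, and write $\bar h=g\circ f$ for its predicted label. We take $s'$ of polynomial size, large enough to include the tests
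\[
\tilde\varphi,\qquad\tilde\varphi\,\bar a_{c'},\qquad\I[\bar h=c].
\]
Suppose that some $h\in\Hc$ has $\err(\bar h)>\err(h)+\epsilon$. We will contradict saturation.

Apply Lemma \ref{lem:reg} again, with $z=(f,e_h,\bar a)$, to obtain $a$. Put $b=a-\bar a$. This time we include the tests
\[
\tilde\varphi,\qquad\tilde\varphi\,\bar a_{c'},\qquad\tilde\varphi\,b_{c'},\qquad\I[h=c].
\]
Note that $\|b\|_1\leq2$ and $\|b\|_2^2\leq2$. Replacing $\tilde\varphi$ by an average $\varphi$ of members of $\Q$ weakens each bound from $\delta$ to $2\delta$. We have $b=(p-\bar a)-(p-a)$ and $p-b=\bar a+(p-a)$. Hence, for all such $\varphi$ and all $c,c'$,
\begin{equation}\label{eq:orth}
|\E[\varphi\,b_{c'}]|\leq4\delta,\qquad|\E[\varphi\,(p_c-b_c)\,b_{c'}]|\leq6\delta .
\end{equation}
The indicator tests and the inequality $\bar a_{h(x)}(x)\leq\bar a_{\bar h(x)}(x)$ give
\[
\epsilon<\E[p_h-p_{\bar h}]\leq\E[a_h-\bar a_{\bar h}]+2C\delta\leq\E[b_h]+2C\delta .
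\]
Since $2C\delta\leq\epsilon/2$, we obtain
\begin{equation}\label{eq:signal}
\sum_c\E\big[b_c\,\I[h=c]\big]\geq\epsilon/2 .
\end{equation}

\emph{Step 3: the first-order term.} Put $U(x,x')=b(x)^\top b(x')\in[-2,2]$ and
\[
J=C\,\E[\omega U^2].
\]
By the definition of the weights, $G(b)=\E[K\omega U]-\E[WU]$. Integrating over $x'$ first and using \eqref{eq:orth} gives $|\E[WU]|\leq2\cdot k\cdot4\delta$. Next, write
\[
p(x)^\top p(x')-U(x,x')=p(x)^\top\big(p(x')-b(x')\big)+\big(p(x)-b(x)\big)^\top b(x').
\]
Multiply by $\omega U$ and expand both inner products in coordinates. For the first term we integrate over $x'$, and \eqref{eq:orth} bounds the absolute value of the result by $6\delta\|p(x)\|_1\|b(x)\|_1\leq12\delta$. For the second term we integrate over $x$, and the bound is $6\delta\|b(x')\|_1^2\leq24\delta$. Thus $|\E[K\omega U]-J|\leq36C\delta$, and
\begin{equation}\label{eq:first}
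G(b)\geq J-36(C+k)\delta\geq J-\kappa\sigma/4 .
\end{equation}

\emph{Step 4: a lower bound on $J$.} Let $\zeta_c=P\{h=c\}+1/C$, so that $\sum_c\zeta_c=2$. Define
\[
M(x,x')=\frac{\I[h(x)=h(x')]}{C\,\zeta_{h(x)}} .
\]
Then $0\leq M\leq1$ and $\E M\leq1/C$. By \eqref{eq:signal} and the Cauchy--Schwarz inequality,
\[
\E[UM]=\sum_c\frac{\|\E[b\,\I[h=c]]\|_2^2}{C\zeta_c}\geq\sum_c\frac{(\E[b_c\,\I[h=c]])^2}{C\zeta_c}\geq\frac{\epsilon^2}{8C}.
\]
Let $\Omega=\{v>\theta/C\}$. Its complement contributes at most $2\theta/C=\epsilon^2/(16C)$ to $\E[UM]$. Using Cauchy--Schwarz again, together with $M^2\leq M$, we get
\[
\Big(\frac{\epsilon^2}{16C}\Big)^2\leq\big(\E[UM\,\I_\Omega]\big)^2\leq\frac JC\;\E\Big[\frac M\omega\,\I_\Omega\Big].
\]
The $p$-value property gives
\[
\E\Big[\frac Mv\,\I_\Omega\Big]\leq C\,\E M+\E\Big[\Big(\frac1v-C\Big)_+\I_\Omega\Big]\leq1+\int_C^{C/\theta}\frac{dy}y=\ell .
\]
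By \eqref{eq:omega}, it follows that $\E[M\,\I_\Omega/\omega]\leq2/C+2\ell/k\leq2\ell/(C\kappa)$. Consequently
\begin{equation}\label{eq:J}
J\geq\frac{\kappa\epsilon^4}{512\,\ell}=\kappa\sigma .
\end{equation}

\emph{Step 5: the second-order term.} Since $K\leq C$,
\[
V(b)\leq2\E[K\omega U^2]+2\E[WU^2]\leq2J+2\E[WU^2].
\]
If $k\geq C$, then $\E[WU^2]\leq4\leq8\kappa$. Now let $k<C$. The event $\{v\leq1/C\}$ contributes at most $4k/C\leq8\kappa$ to $\E[WU^2]$. Outside this event, \eqref{eq:omega} gives $\omega\geq\kappa/2\geq k/(4C)$. There $W\leq4C\omega$, so the contribution is at most $4J$. In both cases
\begin{equation}\label{eq:second}
V(b)\leq10J+16\kappa .
\end{equation}

\emph{Step 6: the extension.} Let $\eta\in[\sigma/256,\sigma/64]$ be a power of $1/4$, and let $f'=(f,\sqrt\eta\,b)$. We have $10\eta\leq1/4$ and $16\eta\leq\sigma/4$. Lemma \ref{lem:append} and \eqref{eq:first}--\eqref{eq:second} give
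\[
L_{un}(f')-L_{un}(f)\leq-\eta\Big(\frac{3J}4-\frac{\kappa\sigma}2\Big)\leq-\frac{\kappa\sigma^2}{1024}\leq-A_0\kappa\epsilon^9 .
\]
The last step holds for a small absolute constant $A_0$, because $\epsilon\ell^2$ is bounded on $(0,1)$.

All networks above have size polynomial in $C,k,d,R$ and $1/\epsilon$. Their size is therefore at most $s$ for a suitable absolute constant $\nu$. Also $\|\sqrt\eta\,b\|_2\leq1\leq r$. Thus $f'$ is an $s$-extension of $f$, which contradicts saturation.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

We first bound the weight that any encoder can give to the positive example.

\begin{lemma}\label{lem:range}
For every $\rho$ and $f$, we have $\E q_0\leq C/(k+1)$ and $L_{un}(f)\geq\log(k+1)-\Lambda$.
\end{lemma}
\begin{proof}
Condition on the class $c$ of the anchor and on the latent classes of the negative examples. Suppose that $N$ negative examples have class $c$. These and $x_0$ are exchangeable, so the conditional mean of $q_0$ is at most $1/(1+N)$. For a binomial variable,
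\begin{equation}\label{eq:binomial}
\E\frac1{1+\mathrm{Bin}(k,y)}=\frac{1-(1-y)^{k+1}}{(k+1)y}\leq\frac1{(k+1)y}.
\end{equation}
Take $y=\rho_c$ and average over $c\sim\rho$ to get the first claim. Jensen's inequality then gives $L_{un}(f)\geq\log((k+1)/C)$. The second claim follows because also $L_{un}(f)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Fix $h\in\Hc$ and put $\gamma=\epsilon^4/1089$. For $u:\X\to\R^C$ with $\|u(\cdot)\|_2^2\leq2$, define
\[
A^+(u)=\E[u(x)^\top u(x^+)]=\sum_c\rho_c\|\E_{\D_c}u\|_2^2,\qquad
A^-(u)=\E_{x,Z}\sum_{i=1}^kq_i(x;Z)\,u(x)^\top u(z_i),
\]
where $x\sim P$ and $Z\sim P^k$ are independent. For $i\geq1$ we have $q_i=(1-q_0)\,q_i(x;(x_1,\ldots,x_k))$. Lemma \ref{lem:range} and the assumption on $k$ therefore give
\begin{equation}\label{eq:GA}
G(u)\geq A^+(u)-A^-(u)-4\E q_0\geq A^+(u)-A^-(u)-\epsilon^2/3 .
\end{equation}

We run exponential weights at every point $x$, using a fresh batch in each round. Let $\alpha=\sqrt{2\log C/m}$ and $y_1\equiv0\in\R^C$. For $j\in[m]$, with $Z_j=(z_{j1},\ldots,z_{jk})$, set
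\begin{gather*}
g_j(x)=\mathrm{softmax}(y_j(x)),\qquad u_j(x)=e_{h(x)}-g_j(x),\\
v_j(x)=\sum_{i=1}^kq_i(x;Z_j)\,u_j(z_{ji}),\qquad y_{j+1}=y_j+\alpha v_j .
\end{gather*}
Since $v_j(x)\in[-1,1]^C$, Hoeffding's lemma shows that $\log\sum_c\exp(y_{j,c}(x))$ increases by at most $\alpha g_j(x)^\top v_j(x)+\alpha^2/2$ in round $j$. This quantity starts at $\log C$, and its final value is at least $\alpha\sum_je_{h(x)}^\top v_j(x)$. Hence, for every $x$,
\[
\frac1m\sum_{j=1}^mu_j(x)^\top v_j(x)\leq\frac{\log C}{\alpha m}+\frac\alpha2=\sqrt{\frac{2\log C}m}\leq\frac{\epsilon^2}3 .
\]
The function $u_j$ depends only on $Z_1,\ldots,Z_{j-1}$. Taking expectations yields
\begin{equation}\label{eq:Aminus}
\frac1m\sum_{j=1}^m\E A^-(u_j)\leq\epsilon^2/3 .
\end{equation}

Next fix the batches and $j$. The function $g_j$ is computed from $f(x)$ by two softmax layers with parameters $f(z_{li})$ and $\alpha u_l(z_{li})$, $l<j$. It is Lipschitz in these parameters, uniformly in $x$, with a constant polynomial in $C,m,d$ and $R$. After rounding them, we obtain a network of polynomial size computing some $\tilde g:\X\to\Delta$ with $\|\tilde g-g_j\|_2\leq\sqrt\gamma/6$ everywhere. Put $\tilde u=e_h-\tilde g$. Each inner product $U_i$ changes by at most $\sqrt\gamma/2$, so $|G(\tilde u)-G(u_j)|\leq\sqrt\gamma$.

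Let $\eta\in[\sqrt\gamma/8,\sqrt\gamma/2]$ be a power of $1/4$. For $\nu$ large enough, $(f,\sqrt\eta\,\tilde u)$ is an $s$-extension of $f$. Saturation and Lemma \ref{lem:append} give $G(\tilde u)\leq\gamma/\eta+16\eta\leq10\sqrt\gamma$. Thus $G(u_j)\leq11\sqrt\gamma=\epsilon^2/3$. Combining this with \eqref{eq:GA} and \eqref{eq:Aminus}, we find
\begin{equation}\label{eq:Aplus}
\frac1m\sum_{j=1}^m\E A^+(u_j)\leq\epsilon^2 .
\end{equation}

Finally, let $\xi_1,\ldots,\xi_C$ be independent standard Gumbel variables. At each $x$, the label $\arg\max_c(y_{j,c}(x)+\xi_c)$ has distribution $g_j(x)$. For fixed $\xi$, this classifier is linear in $\Phi_f$. Indeed, $y_j$ is linear in $\Phi_f$, and constants are available because the coordinates of $q(x;Z_1)$ sum to one. Averaging over $\xi$ and applying Cauchy--Schwarz gives
\[
\err_\pi^{lin}(\Phi_f)\leq\err_\pi(h)+\sum_c\pi_c\,\E_{\D_c}[u_{j,c}]\leq\err_\pi(h)+\Big(\sum_c\frac{\pi_c^2}{\rho_c}\Big)^{1/2}A^+(u_j)^{1/2}.
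\]
Average over $j$ and the batches, use Jensen's inequality and \eqref{eq:Aplus}, and take the infimum over $h$.
\end{proof}

\section{Proof of Theorem \ref{thm:capacity}}\label{app:capacity}

\begin{proof}[Proof of Part (a)]
Let $L_t=\inf_{f\in\F_t}L_{un}(f)$. Appending zeros is an extension, so $L_t$ is nonincreasing. We have $L_0=\log(k+1)$, and Lemma \ref{lem:range} gives $L_t\geq L_0-\Lambda$. If $t$ is bad, then by Theorem \ref{thm:any} some minimizer over $\F_t$ is not $(A_0\kappa\epsilon^9,s_t)$-saturated. In that case $L_{t+1}\leq L_t-A_0\kappa\epsilon^9$. This can happen at most $\Lambda/(A_0\kappa\epsilon^9)=N(k,C)/(A_0\epsilon^9)$ times.
\end{proof}

\begin{proof}[Proof of Part (b)]
Let $\X=[C]$ and let $\D_c$ be the point mass at $c$. Put $\mu=\min\{1,k/C\}$.

\emph{Step 1: reduction to partitions.} Define $\phi(y)=\E\log(1+\mathrm{Bin}(k,y))$. Its derivative is $\phi'(y)=k\,\E\log(1+1/(1+Y))$ with $Y\sim\mathrm{Bin}(k-1,y)$. The logarithm lies between $1/(2+Y)$ and $1/(1+Y)$. By Jensen's inequality and \eqref{eq:binomial},
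\begin{equation}\label{eq:phi}
\frac k{2+ky}\leq\phi'(y)\leq\min\{k,1/y\}.
\end{equation}
Classifiers $h_1,\ldots,h_t$ partition $\X$ into the cells on which they are all constant. Let $m(x)$ be the mass of the cell of $x$, and put
\[
I(h_1,\ldots,h_t)=\E_x\phi(m(x)).
\]
A stacked encoder built from these classifiers is constant on cells. Every negative example in the cell of the anchor ties with the positive example. Hence the loss of such an encoder is at least $I$.

Conversely, $f=(0,re_{h_1},\ldots,re_{h_t})$ belongs to $\F_t$. Let $N$ be the number of negative examples in the cell of the anchor. Every other negative example contributes at most $\exp(-r^2)\leq1/C$ to the sum in \eqref{eq:loss}. Using $m(x)\geq1/C$ and \eqref{eq:binomial}, we obtain
\begin{equation}\label{eq:realize}
L_{un}(f)\leq\E\log(1+N+k/C)\leq I+\frac kC\,\E\frac1{1+N}\leq I+\mu .
\end{equation}

\emph{Step 2: the class $\Hc$.} Split $\X$ into a set $\X_1$ of mass $3/4$ and a set $\X_2$ of mass $1/4$. Divide $\X_1$ into groups of eight points. Let $h^*(x)=x$ on $\X_1$, and let $h^*$ take a single value from $\X_2$ on all of $\X_2$. Then $\err(h^*)\leq1/4$.

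We call the other members of $\Hc$ distractors. Each distractor gives every group in $\X_1$ its own label, and uses further labels on $\X_2$. We construct at least $A_1N(k,C)$ distractors with the following property.

\begin{itemize}
\item[$(*)$] Take any nonempty list of members of $\Hc$ and add a distractor that is not in it. Then $\E_x[\phi(m(x))\,\I[x\in\X_2]]$ decreases by at least $10\mu$.
\end{itemize}

\emph{Case $k<C^{2/3}$.} Let
\[
A_3=\inf_{j\in\mathbb N}\frac1{\log(j+1)}\log\frac{2+j/8}{2+j^{5/8}/16}.
\]
Each term is positive and the terms tend to $3/8$, so $A_3>0$. Let $B=\lceil10k/(A_3\log(k+1))\rceil$. For $C\geq C_0$ we have $B/C\leq C^{-1/4}/16\leq k^{-3/8}/16$.

Choose $\lfloor C/(8B)\rfloor$ disjoint subsets of $\X_2$ of size $B$. For each subset, take one distractor that splits $\X_2$ into this subset and its complement. Before this distractor is added, the subset lies in a cell of mass at least $1/8$. Afterwards it is a cell of mass $B/C$. No cell grows, so by \eqref{eq:phi} the decrease is at least
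\[
\frac BC\log\frac{2+k/8}{2+kB/C}\geq\frac BC\,A_3\log(k+1)\geq10\mu .
\]
The number of distractors is $\Omega((C/k)\log(k+1))$.

\emph{Case $k\geq C^{2/3}$.} Choose $\lfloor1/\mu\rfloor$ disjoint subsets of $\X_2$ whose common size is the power of two in $(\mu C/8,\mu C/4]$. Let $Q=2^{120}$, and let $D$ be the largest integer with $Q^D\leq C^{1/3}/8$. Since $\mu C\geq C^{2/3}$, each subset can be cut into $Q^D$ equal pieces indexed by $[Q]^D$. Each piece has mass at least $\mu C^{-1/3}\geq1/k$.

For each subset and each $l\in[D]$, take one distractor. It reports the $l$-th digit on this subset and gives one further label to the rest of $\X_2$. There are enough labels when $C\geq C_0$. Adding this distractor divides $m(x)$ by at least $Q$ for every $x$ in the subset, and the new value $y$ is at least $1/k$. By \eqref{eq:phi}, $\phi(m(x))$ decreases by at least
\[
\log\frac{2+Qky}{2+ky}\geq\log\frac Q3\geq80 .
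\]
The subset has mass at least $\mu/8$, which proves $(*)$. The number of distractors is $\lfloor1/\mu\rfloor D=\Omega(\mu^{-1}\log C)$.

In both cases, the number of distractors is at least $A_1N(k,C)$ for an absolute constant $A_1>0$.

\emph{Step 3: minimizers avoid $h^*$.} Let $t\leq A_1N(k,C)$, and suppose that $f\in\F_t$ is built from a list containing $h^*$. Some distractor is missing from this list. Substitute it for every occurrence of $h^*$.

Since $h^*$ is constant on $\X_2$, property $(*)$ shows that the contribution of $\X_2$ to $I$ falls by at least $10\mu$. By \eqref{eq:phi}, the contribution of $\X_1$ rises by at most $\phi(8/C)-\phi(1/C)\leq7\mu$. By \eqref{eq:realize}, the new list gives an encoder in $\F_t$ with loss at most $L_{un}(f)-2\mu$.

A minimizer is therefore built from distractors only, and is constant on each group of eight. Any classifier on top of it has accuracy at most $3/32+1/4=11/32$.
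\end{proof}

\section{Proofs of Theorem \ref{thm:oracle} and the Corollaries}\label{app:oracle}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Comparison with the zero map gives $\hat L_{un}(\hat f)+\lambda\hat t\leq\log(k+1)$. By \eqref{eq:dev} and Lemma \ref{lem:range}, $\hat L_{un}(\hat f)\geq\log(k+1)-\Lambda-\lambda/2$. Hence $\hat t\leq\Lambda/\lambda+1/2<T$.

Every $s_{\hat t}$-extension $f'$ of $\hat f$ lies in $\F_{\hat t+1}$, so it is a candidate in \eqref{eq:erm}. It follows that $\hat L_{un}(f')\geq\hat L_{un}(\hat f)-\lambda$. Applying \eqref{eq:dev} to $f'$ and $\hat f$ gives
\[
L_{un}(f')\geq L_{un}(\hat f)-2\lambda>L_{un}(\hat f)-\gamma .
\]
Thus $\hat f$ is saturated. The remaining claims follow from Theorems \ref{thm:any} and \ref{thm:linear}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:natarajan}]
We use two standard facts \cite[Chapters 26 and 29]{ssbd}. First, suppose that a class of $[0,B]$-valued functions has at most $Y$ distinct restrictions to any sample of size $n$. Then, with probability at least $1-\delta/2$, all its empirical means are within $O(B\sqrt{\log(Y/\delta)/n})$ of their expectations. Second, $\Hc$ has at most $(jC^2)^{d_\Hc}$ restrictions to any $j$ points.

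There are $\exp(O(s\log s))$ networks with at most $s$ gates, $s$ inputs and $s$ outputs. The $n$ tuples contain $n(k+2)$ points. For stacked encoders of capacity at most $T$, we may therefore take
\[
\log Y=O\big(Td_\Hc\log(nkC)+Ts_T\log s_T\big),\qquad B=\log(k+1)+2Tr^2 .
\]
In particular, the minimum in \eqref{eq:erm} is attained. The event \eqref{eq:dev} has probability at least $1-\delta/2$ once $n$ exceeds a constant multiple of
\[
B^2\lambda^{-2}\big(Td_\Hc\log(nkC)+Ts_T\log s_T+\log(1/\delta)\big).
\]
Here $1/\lambda=O((1+C/k)\epsilon^{-9})$, both $T$ and $B$ are $\widetilde O(1/\lambda)$, and $s_T=\poly(C,k,1/\epsilon)$. This gives the stated $n$.

By Theorem \ref{thm:oracle}, some probe of size at most $s_T$ has error at most $\inf_{h\in\Hc}\err(h)+\epsilon$. There are $\exp(O(s_T\log s_T))$ such probes. By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}(s_T\log s_T+\log(1/\delta)))$ labeled examples ensure that $\hat g$ is within $\epsilon$ of the best of them, with probability at least $1-\delta/2$.
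\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:network}]
An $s_t$-extension adds at most $S+A_2C+s_t$ gates, adds $C$ coordinates, and adds at most $r^2$ to the squared norm. Hence the family is admissible. Its members of capacity at most $T$ have size at most $T(S+A_2C+s_T)$. The logarithm of their number is $\widetilde O(T(S+s_T))$, and the previous proof applies with this value of $\log Y$. For $k=C$ and fixed $\epsilon$ we have $T=O(\log C)$, which gives the bound on the size of $\hat f$.
\end{proof}

\end{document}
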